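\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\Reg{\mathrm{Reg}}
\def\Risk{\mathfrak R}
\def\Br{\mathrm{Br}}
\def\clip{\mathrm{clip}}
\def\diag{\mathrm{diag}}
\newcommand{\ALG}{\texttt{Ratchet}}

\title{Online Trend Filtering of Every Order on Every Graph and Every Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{bw20} showed that a time series of bounded $k^{th}$ order total variation can be forecast almost as accurately as it can be smoothed. We prove that this holds for trend filtering of \emph{every order} on \emph{every weighted graph}, and for \emph{every sequence of linear measurements} of the trend. An adversary chooses both measurements and labels online. We give a \emph{polynomial time} policy, adaptive to the unknown radius, whose regret is within a $\log^{3/2}$ factor of the offline minimax risk of the design that actually occurred. If the design is known up to its order, a single logarithm suffices, and this is optimal. We determine the minimax risk up to one logarithm and show that offline trend filtering attains it within the same factor. The proofs rest on a sharp Grothendieck-type inequality for graph total variation and on a mirror descent whose penalty softens irreversibly.
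\end{abstract}

\section{Introduction}

Trend filtering fits a signal by least squares with an $\ell_1$ penalty on its differences of order $k+1$. The fit is a piecewise polynomial with knots chosen from the data, so it can follow a trend whose smoothness varies from place to place \citep{tib14}. Many trends live on a road network, a map or an image, and \citet{wsst16} extended the method to graphs for this reason. Both versions need all the data at once. \citet{bw20} asked whether an efficient forecaster that sees only the past can do as well. They proved that it can for an evenly sampled time series with independent noise. Their policy relies on wavelets, and their benchmark is a classical minimax rate. With a general graph and general measurements, neither is at hand. We answer their question in this generality.

We write $\|\cdot\|$ for the Euclidean and operator norms, $P_U$ for the orthogonal projection onto $U$, $D^+$ for the pseudoinverse, and $\clip_b$ for the projection onto $[-b,b]$. The columns of a matrix $R$ are $r_e$. The symbols $c$, $O(\cdot)$ and $\Omega(\cdot)$ involve only universal positive constants unless a subscript says otherwise. Figure~\ref{fig:proto} gives the protocol. The \emph{design} $X\in\R^{T\times n}$ has rows $x_1,\dots,x_T$.

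\begin{figure}[h!]
\centering
\fbox{\begin{minipage}{13cm}
\begin{enumerate}
\item A penalty matrix $D\in\R^{m\times n}$ and a horizon $T$ are announced.
\item In round $t=1,\dots,T$, the adversary shows $x_t\in\R^n$, the learner predicts $\hat y_t$, and the adversary shows $y_t$.
\item The regret against a trend $\theta\in\R^n$ is
\[\Reg(\theta)=\sum_{t=1}^T(y_t-\hat y_t)^2-\sum_{t=1}^T(y_t-\langle x_t,\theta\rangle)^2.\]
\end{enumerate}
\end{minipage}}
\caption{The forecasting game.}\label{fig:proto}
\end{figure}

We compete with the trends satisfying $\|D\theta\|_1\le C$. If $x_t$ is a standard basis vector, round $t$ asks for the value at one vertex. Vertices may be asked in any order, repeatedly or never. Other choices of $x_t$ describe blurred or aggregated observations, or regression with structured coefficients.

\noindent\textbf{The penalties.} A graph with $m$ edges and weights $w_e>0$ has the gradient $(\nabla f)_e=w_e(f_u-f_v)$ for $e=(u,v)$.

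\begin{definition}
A matrix $D\in\R^{m\times n}$ is \emph{graphic} if it has the same range as the gradient of some weighted graph with $m$ edges. We put $\kappa=1$ if the rows of $D$ are linearly independent, and $\kappa=\sqrt{2\log(m+1)}$ otherwise.
\end{definition}

Only the range matters, so the definition covers much more than first differences.
\begin{itemize}
\item \emph{Graph trend filtering of order $k$} on a connected weighted graph with $n\ge3$ vertices and Laplacian $L=\nabla^\top\nabla$ uses
\begin{equation}\label{eq:gtf}
D=\nabla L^{k/2}\quad(k\text{ even}),\qquad D=L^{(k+1)/2}\quad(k\text{ odd}).
\end{equation}
The first matrix has the range of $\nabla$. The range of the second consists of the vectors with sum zero, which is the range of the gradient of an oriented $n$-cycle.
\item Every matrix with independent rows is graphic, since the gradient of a path is onto. This includes univariate trend filtering of all orders and the lasso.
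\item Block diagonal sums of graphic matrices are graphic. This includes additive models and regression with coefficients that drift in time.
\end{itemize}

\noindent\textbf{The benchmark.} An offline statistician knows $X$ and $C$ and sees all of $y=X\theta+\epsilon$, where $\epsilon\sim\mathcal N(0,\sigma^2I)$. The best guarantee available to this statistician is
\[
\Risk(X,C,\sigma)=\inf_{\hat u}\ \sup_{\|D\theta\|_1\le C}\E\|\hat u(y)-X\theta\|^2 .
\]
Our goal is regret close to $\Risk(X,C,\sigma)$ for the realized $X$ and for all $C$ at once. This asks for more than a bound for the worst graph or the worst design, because $\Risk$ can be polynomially smaller on easier instances.

\section{Summary of results}

\noindent\textbf{Assumptions.} The main online result uses the following.
\begin{enumerate}
\item[(A1)] The matrix $D$ is graphic. The learner knows $D$ and $T$.
\item[(A2)] $\|x_t\|\le1$ and $|y_t|\le\sigma$, with $\sigma$ known.
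\item[(A3)] For a known $B\ge2$, the comparators satisfy $\|\theta\|\le B\sigma$ and the nonzero singular values of $D$ lie in $[1/B,B]$.
\end{enumerate}
The regret depends on $B$ only through $\log B$. For \eqref{eq:gtf} with fixed $k$, bounded trends, and weights between $n^{-O(1)}$ and $n^{O(1)}$, one can take $B$ polynomial in $n$. Nothing is assumed about the conditioning of $X$. Unbounded noise is treated in Section~\ref{sec:noise}. The offline results need neither (A2) nor (A3).

All our rates are expressed through one integer.

\begin{definition}
The Kolmogorov widths and the \emph{critical dimension} are
\[
d_N=\min_{U\subseteq\R^T,\ \dim U\le N}\ \sup_{\|D\theta\|_1\le1}\|(I-P_U)X\theta\|,\qquad
N_*=\min\{N\ge1:\ Cd_N\le\sigma N\}.
\]
\end{definition}
The minimum over subspaces exists by compactness and lower semicontinuity, and may be infinite. The number $N_*$ depends on $D$, $X$ and $C/\sigma>0$. It is nondecreasing in $C/\sigma$ and at most $T$.

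\noindent\textbf{Our contributions.}
\begin{itemize}
\item The polynomial time policy \ALG{} has regret $O(\kappa\log(BmT)\,\sigma^2N_*)$ without knowing $X$ or $C$ (Theorem~\ref{thm:main}). Every method, online or offline, pays $\Omega(\sigma^2(N_*-1))$ even if it knows both (Proposition~\ref{prop:lower}).
\item Offline trend filtering has risk $O(\log(2mT)\,\sigma^2N_*)$. It is therefore minimax up to one logarithm for every order, graph and design (Theorem~\ref{thm:offline}).
\item If the rows of $X$ are known but their order is not, the online factor drops to one logarithm, which cannot be improved (Theorem~\ref{thm:known}).
\item The rate $\tilde O(n^{1/(2k+3)}C_n^{2/(2k+3)})$ of \citet{bw20} is attainable on every connected unweighted graph, with adversarial labels and vertex order (Corollary~\ref{cor:chain}).
\end{itemize}

\noindent\textbf{Notes on key ideas.} An $\ell_1$ penalty is the lower envelope of weighted quadratic ones. \ALG{} learns the weights online and only ever weakens them. Its stability cost is then a single log-determinant at the final weights, and each weakening produces a negative regret term. To show that these terms pay for the log-determinant, we prove that a linear map bounded by total variation factors through $D$ with short columns (Theorem~\ref{thm:factor}). The proof uses heat kernels where earlier analyses used wavelets.

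\section{Related Work}

Table~\ref{tab} compares the settings of the closest results.

\begin{table}[h!]
\centering\small
\caption{\emph{Settings in which nearly minimax guarantees are proved.}}\label{tab}
\begin{tabular}{|l|l|l|l|}
\hline
\textbf{Work}&\textbf{Penalty}&\textbf{Design}&\textbf{Data}\\\hline
\citet{s16,s17,s21}&grids&identity&offline, noisy\\
\citet{zhang13}&$D=I$&any, known&offline, noisy\\
\citet{bw20}&path, every $k$&time order&online, noisy\\
\citet{bw21,bw23}&path, $k\le1$&time order&online, adversarial\\\hline
\textbf{This paper}&every graph, every $k$&any, unknown&online, adversarial\\\hline
\end{tabular}
\end{table}

\textbf{Trend filtering on graphs.} \citet{wsst16} and \citet{hr16} give risk bounds in terms of the singular vectors or the pseudoinverse of $D$. Once Theorem~\ref{thm:factor} is available, our offline upper bound follows their argument. \citet{padilla18} prove for $k=0$ that no connected graph is harder than the path, using a depth-first traversal that we also use. For $k\ge1$ we know of matching lower bounds only on paths and grids \citep{dj98,s17,s21}.

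\textbf{Arbitrary designs.} The closest offline work is \citet{zhang13}. For $D=I$, it determines the minimax risk by Kolmogorov widths up to a factor $\sqrt{\log m}$ and gives an efficient nearly optimal estimator. Adaptation to $C$ costs an additive $\sigma^2\sqrt{T\log T}$ there. We take the use of widths from that paper, and Proposition~\ref{prop:lower} is a version of its lower bound for general $D$ and bounded signals. Its upper bound needs a polytope with few vertices, whereas the total variation ball of a graph can have exponentially many.

\textbf{Dynamic regret.} Optimal rates for curved losses were obtained by \citet{bw21,bw23}. Later work includes \citet{zzs25}, \citet{wy26} and \citet{li26}. These bounds measure variation along time and hold for the worst covariates.

\textbf{Online regression.} \citet{rs14} give worst-case rates for general classes, and \citet{lgw25} give algorithms for Besov balls. \citet{cg23} forecast noisy piecewise regular signals on lattices in any order. \citet{cgvz13} bound mistakes for binary labels on weighted graphs. \citet{frs17} adapt to the empirical Rademacher complexity of the covariates, a quantity that does not reflect the curvature of the loss.

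\textbf{Sources of the techniques.} Entropy dissipation along the heat flow was used by \citet{gns26} to bound the localization of electrical flows, and we borrow that device. The oblivious routing theorem of \citet{racke08} would give Theorem~\ref{thm:factor} with $O(\log m)$ in place of the sharp $O(\sqrt{\log m})$. Negative regret from increasing learning rates is due to \citet{ble17} and \citet{alns17}. Our potential resembles the hyperbolic entropy of \citet{ghs20}, and the log-determinant argument is that of online ridge regression \citep{vovk01}.

\section{Main results}

Complete proofs are in the appendix.

\subsection{Lower bounds and linear forecasters}

\begin{proposition}[Lower bounds]\label{prop:lower}
Let $D$ and $X$ be any matrices and let $C,\sigma>0$.
\begin{enumerate}
\item[(a)] $\Risk(X,C,\sigma)\ge c\sigma^2(N_*-1)$.
\item[(b)] For every forecaster, even one that knows $X$ and $C$, there are labels in $[-\sigma,\sigma]$ and a $\theta$ with $\|D\theta\|_1\le C$ such that $\Reg(\theta)\ge c\sigma^2(N_*-1)$.
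\end{enumerate}
Both claims remain true under the extra restriction $\|X\theta\|_\infty\le\sigma$.
\end{proposition}

For \eqref{eq:gtf} with vertex queries, the restricted trends satisfy $\|\theta\|_\infty\le\sigma+2C\|D^+\|$. So the norm bound in (A3) admits them when $B$ is polynomial in $n$, $C/\sigma$ and $\|D^+\|$.

The same widths govern linear methods, as in the classical theory of \citet{dlm90}.

\begin{proposition}[Linear methods]\label{prop:linear}
Every linear estimator $\hat u=Hy$ has worst-case risk at least $\frac14\min_{N\ge0}(\sigma^2N+C^2d_N^2)$ over $\|D\theta\|_1\le C$.
\end{proposition}

Linear methods thus balance $\sigma^2N$ against $C^2d_N^2$, while $N_*$ balances it against $\sigma Cd_N$. On the path this is the gap between $n^{1/(2k+2)}$ and $n^{1/(2k+3)}$. A successful policy has to be nonlinear.

\subsection{Policy}

For $a>0$ define
\[
\phi_a(u)=\begin{cases}u^2/(2a),&|u|\le a,\\ a/2+|u|\log(|u|/a),&|u|>a,\end{cases}
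\qquad \Br_a(u,v)=\phi_a(u)-\phi_a(v)-\phi_a'(v)(u-v).
\]
The function $\phi_a$ is twice continuously differentiable, with $\phi_a''(u)=1/\max\{a,|u|\}$.

\begin{figure}[h!]
\centering
\fbox{\begin{minipage}{14cm}
\textbf{Base learner} with parameter $\lambda>0$.
\begin{enumerate}
\item Set $\theta_1=0$, $S_1=B^{-2}I$, and $a_{1,e}=\delta:=\sigma^2/(\lambda m)$ for $e=1,\dots,m$.
\item For $t=1,\dots,T$:
\begin{enumerate}
\item Receive $x_t$, predict $\clip_\sigma\langle x_t,\theta_t\rangle$, and receive $y_t$.
\item Let $\theta_{t+1}$ minimize $F_t(\theta)=(y_t-\langle x_t,\theta\rangle)^2+\Phi_t(\theta)$ over $\R^n$, where
\[\Phi_t(\theta)=(\theta-\theta_t)^\top S_t(\theta-\theta_t)+\lambda\sum_e\Br_{a_{t,e}}\big((D\theta)_e,(D\theta_t)_e\big).\]
\item Set $S_{t+1}=S_t+x_tx_t^\top$ and $a_{t+1,e}=\max\{a_{t,e},|(D\theta_{t+1})_e|\}$.
\end{enumerate}
\end{enumerate}
\ALG{}: run one base learner for each $\lambda=8\kappa\sigma2^j$ with integer $|j|\le J:=\lceil\log_2(B^2mT)\rceil$. Predict their exponentially weighted average with learning rate $1/(8\sigma^2)$.
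\end{minipage}}
\end{figure}

The scale $a_{t,e}$ records the largest kink the learner has placed at location $e$ so far. At the start every location is stiff. Once the data force a kink somewhere, that location stays flexible. The policy never restarts or partitions the graph.

\subsection{Performance Guarantees}

The graph enters the regret and risk analysis only through the following inequality.

\begin{theorem}[Factorization]\label{thm:factor}
Let $D$ be graphic, and let $M$ be a matrix with $\|M\theta\|\le d\,\|D\theta\|_1$ for all $\theta$. Then $M=RD$ for a matrix $R$ with $\max_e\|r_e\|\le\kappa d$. The order $\sqrt{\log m}$ of $\kappa$ cannot be improved.
\end{theorem}

\begin{theorem}[Main theorem]\label{thm:main}
Assume (A1)--(A3). For every sequence of covariates and labels, every $C>0$, and every $\theta$ with $\|D\theta\|_1\le C$ and $\|\theta\|\le B\sigma$, \ALG{} satisfies
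\[
\Reg(\theta)\le O\big(\kappa\log(BmT)\big)\,\sigma^2N_*\le O\big(\kappa\log(BmT)\big)\,\big(\sigma^2+\Risk(X,C,\sigma)\big),
\]
where $N_*$ is computed from the realized design $X$.
\end{theorem}

\begin{proof}[Proof Sketch]
Let $p_e=2a_{T+1,e}/\lambda$.
\begin{enumerate}
\item The scales only grow, so the stability terms sum to at most the log-determinant of ridge regression with penalty $\sum_e(D\theta)_e^2/p_e$.
\item By Theorem~\ref{thm:factor}, this log-determinant is at most $N\log(1+TB^2)+\kappa^2d_N^2\|p\|_1$ for every $N$.
\item The growth of the scales contributes $-\lambda^2\|p\|_1/16$. This cancels the last term once $\lambda\ge8\kappa\sigma d_N$. The remaining cost of the comparator is $\lambda C$ times a logarithm.\qedhere
\end{enumerate}
\end{proof}

\begin{theorem}[Offline trend filtering]\label{thm:offline}
Let $D$ be graphic, $X$ arbitrary, and $y=X\theta+\epsilon$ with $\epsilon\sim\mathcal N(0,\sigma^2I)$. Let $\hat\theta$ minimize $\frac12\|y-X\theta\|^2+\lambda\|D\theta\|_1$ with $\lambda=\kappa\sigma^2N_*\sqrt{2\log(2mT^2)}/C$. Then
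\[
c\sigma^2(N_*-1)\le\Risk(X,C,\sigma)\le\sup_{\|D\theta\|_1\le C}\E\|X\hat\theta-X\theta\|^2\le O\big(\kappa\sqrt{\log(2mT)}\big)\,\sigma^2N_* .
\]
\end{theorem}

If $X(\ker D)\ne\{0\}$, as for \eqref{eq:gtf} with vertex queries, the class contains a line of means and $\Risk\ge\sigma^2$. The comparisons with $\Risk$ in both theorems are then purely multiplicative.

\begin{corollary}[The rate of the path holds on every graph]\label{cor:chain}
Let $D$ be given by \eqref{eq:gtf} on any connected unweighted graph. Suppose each vertex is queried once, in adversarial order, with labels in $[-\sigma,\sigma]$. For a suitable $B=n^{O(k+1)}$ and all $\theta$, with $C_n=n^k\|D\theta\|_1$, \ALG{} has
\[
\Reg(\theta)\le O_k(\log^{3/2}n)\Big(\sigma^2+\sigma^{\frac{4k+4}{2k+3}}n^{\frac1{2k+3}}C_n^{\frac2{2k+3}}\Big).
\]
For univariate differences of order $k+1$, the same holds with $\log n$ in place of $\log^{3/2}n$.
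\end{corollary}

\begin{remark}[Some structure is needed]
By Kashin's theorem there is a $D\in\R^{2n\times n}$ with $c\|\theta\|\le\|D\theta\|_1\le\|\theta\|$. For $X=I$ and $C=\sigma\sqrt n$ it has $N_*=O(\sqrt n)$ but $\Risk=\Omega(\sigma^2n)$. So the upper bounds fail polynomially for general $D$.
\end{remark}

\begin{proposition}\label{prop:time}
\ALG{} can be run in time polynomial in $n,m,T,B$, with at most $\sigma^2$ added to the regret bound.
\end{proposition}

\section{Extensions}

\subsection{Noisy feedback and other losses}\label{sec:noise}

Theorem~\ref{thm:main} also covers the error criterion of \citet{bw20}, as well as other curved losses. In both cases we feed the policy modified labels.

\begin{corollary}\label{cor:noise}
Assume (A1), (A3) and $\|x_t\|\le1$. Let $\|D\theta\|_1\le C$ and $\|X\theta\|_\infty\le\sigma$.
\begin{enumerate}
\item[(a)] Let $X$ be fixed but unknown, and $y_t=\langle x_t,\theta\rangle+\epsilon_t$. Let the $\epsilon_t$ be independent and symmetric with $\Pr(|\epsilon_t|\le\sigma)\ge2/3$, for example $\mathcal N(0,\sigma^2)$. A polynomial time forecaster achieves
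\[\E\sum_t(\hat y_t-\langle x_t,\theta\rangle)^2\le O(\kappa\log(BmT))\,\sigma^2N_*.\]
\item[(b)] Let the losses be adversarial, $\alpha$-strongly convex and $G$-Lipschitz on $[-\sigma,\sigma]$. A polynomial time forecaster has regret $O(\kappa\log(BmT))\,\alpha(\sigma+G/\alpha)^2N_*$ against $\theta$.
\end{enumerate}
\end{corollary}

\subsection{The optimal factor for known designs}

\begin{theorem}\label{thm:known}
Let $D$ be graphic. Suppose the rows of $X$ are known in advance and arrive in adversarial order, with adversarial labels in $[-\sigma,\sigma]$. There is a forecaster such that, for all $C>0$ and all $\theta$ with $\|D\theta\|_1\le C$,
\[\Reg(\theta)\le O(\log(2mT))\,\sigma^2N_*.\]
It solves $O(\log 2T)$ second order cone programs of polynomial size in advance and then uses polynomially many arithmetic operations. No bounds on $X$, $\theta$ or the weights are needed.
\end{theorem}

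The logarithm is necessary. For \eqref{eq:gtf} with $X=I$ and small $C$, we have $N_*=1$ and $\Risk\le2\sigma^2$. Yet competing with constants already costs $\Omega(\sigma^2\log T)$ \citep{vovk01}. The same cone programs compute $N_*$ within a factor $O(\kappa)$; see Appendix~\ref{app:known}.

\subsection{A spectral formula}

\begin{corollary}\label{cor:spectral}
Let $X=I$, and let $D$ in \eqref{eq:gtf} have nonzero singular values $\xi_1\le\dots\le\xi_{n-1}$. Put $s_N^2=m^{-1}\sum_{j>N}\xi_j^{-2}$. On every connected graph, $d_N\ge s_N/\kappa$. If the corresponding left singular vectors have entries of size at most $\zeta/\sqrt m$, then also $d_{N+1}\le\zeta s_N$.
\end{corollary}

The last hypothesis is the incoherence condition under which \citet{wsst16} bound the risk in terms of $s_N$. For bounded $\zeta$, their bound is therefore minimax up to logarithms on every graph to which it applies.

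\section{Conclusion}

For trend filtering of any order on any graph, an efficient forecaster can match the best offline estimator up to logarithms, separately for each design. Three questions remain open. For unknown designs, the worst ratio of online regret to offline risk lies between $\log$ and $\log^{3/2}$. The critical dimension determines the offline risk only up to a logarithm, so analyses of particular graphs can give sharper logarithmic factors. Finally, our running time is polynomial but far from linear.

\appendix

\section{Factoring through the gradient}

\begin{proof}[Proof of Theorem~\ref{thm:factor}]
The case $d=0$ is trivial, so take $d=1$. Since $M$ vanishes on $\ker D$, we have $M=MD^+D$. If the rows of $D$ are independent, then $DD^+=I$, and $R=MD^+$ has columns of norm at most $1$.

In general, let $\nabla$ have the same range as $D$. Then
\[\|MD^+\nabla f\|\le\|DD^+\nabla f\|_1=\|\nabla f\|_1.\]
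If $MD^+\nabla=R\nabla$, then $MD^+$ and $R$ agree on the range of $D$, so $M=RD$. We may therefore assume $D=\nabla$. Each connected component can be treated separately, and $M$ vanishes on the coordinates of isolated vertices. So let the graph be connected, with $2\le\nu\le m+1$ vertices.

\emph{Step 1: heat kernels.} Fix a probability vector $p$ on the edges with positive entries. Put
\[\mu_v=\tfrac12\sum_{e\ni v}p_e,\qquad L_p=\nabla^\top\diag(p)^{-1}\nabla.\]
Then $\mu$ is a probability vector on the vertices. Choose an orthonormal basis $\psi_0=\mathbf 1,\psi_1,\dots,\psi_{\nu-1}$ of $L^2(\mu)$ with $L_p\psi_j=\gamma_j\diag(\mu)\psi_j$. Here $\gamma_0=0$ and $\gamma_j>0$ for $j\ge1$. For a vertex $z$ and $s\ge0$ let
\[\rho_s^z=\sum_je^{-\gamma_js}\psi_j(z)\psi_j.\]
This is the density with respect to $\mu$, at time $s$, of the Markov chain with generator $-\diag(\mu)^{-1}L_p$ started at $z$. It is positive for $s>0$, equals $\mathbf 1_z/\mu_z$ at $s=0$, and tends to $\mathbf 1$.

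\emph{Step 2: entropy controls total variation.} Write $\rho=\rho_s^z$ and $\mathcal H(s)=\sum_v\mu_v\rho_v\log\rho_v$. For $s>0$,
\[
-\mathcal H'(s)=\sum_{e=(u,v)}\frac{w_e^2}{p_e}(\rho_u-\rho_v)(\log\rho_u-\log\rho_v)\ge\sum_{e=(u,v)}\frac{w_e^2(\rho_u-\rho_v)^2}{p_e(\rho_u+\rho_v)/2},
\]
because the logarithmic mean is at most the arithmetic mean. The denominators sum to $\sum_v\mu_v\rho_v=1$. By Cauchy--Schwarz, $-\mathcal H'(s)\ge\|\nabla\rho\|_1^2\ge\|M\rho\|^2$. Since $\mathcal H(0)=\log(1/\mu_z)$ and $\mathcal H(\infty)=0$,
\[\int_0^\infty\|M\rho_s^z\|^2\,ds\le\log(1/\mu_z).\]
Orthonormality and $M\psi_0=0$ give $\sum_z\mu_z\|M\rho_s^z\|^2=\sum_{j\ge1}e^{-2\gamma_js}\|M\psi_j\|^2$. Averaging the last display over $z\sim\mu$ yields
\begin{equation}\label{eq:trace}
\sum_{j\ge1}\frac{\|M\psi_j\|^2}{\gamma_j}\le2\sum_z\mu_z\log\frac1{\mu_z}\le2\log\nu .
\end{equation}

\emph{Step 3: the factorization.} Let $R=\sum_{j\ge1}\gamma_j^{-1}(M\psi_j)(\nabla\psi_j)^\top\diag(p)^{-1}$. We have $\psi_i^\top L_p\psi_j=\gamma_j\mathbf 1\{i=j\}$. Hence $R\nabla\psi_i=M\psi_i$ for all $i$, that is, $R\nabla=M$. For the same reason,
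\[\sum_ep_e\|r_e\|^2=\mathrm{tr}(R\,\diag(p)R^\top)\]
equals the left side of \eqref{eq:trace}. Thus $\inf_{R:\,R\nabla=M}\sum_ep_e\|r_e\|^2\le2\log\nu$.

This bound extends to $p$ with zero entries: apply it to $(1-\eta)p+\eta\cdot\text{uniform}$ and let $\eta\to0$. The objective is linear in $p$ on a compact simplex, and convex and continuous in $R$ on an affine space. By the minimax theorem, $\inf_R\max_e\|r_e\|^2\le2\log\nu$. The infimum is attained because this function of $R$ is coercive.

\emph{Sharpness.} On the $\sqrt n\times\sqrt n$ grid, let $M$ subtract the mean. The discrete Sobolev inequality gives $\|Mf\|\le O(1)\|\nabla f\|_1$. If $M=R\nabla$, then $R\nabla\nabla^+=\nabla^+$, so $\|R\|_F^2\ge\mathrm{tr}\,L^+$. The eigenvalues of $L$ are $4\sin^2\frac{\pi i}{2\sqrt n}+4\sin^2\frac{\pi j}{2\sqrt n}\le\pi^2(i^2+j^2)/n$ for $0\le i,j<\sqrt n$. So $\mathrm{tr}\,L^+=\Omega(n\log n)$, while $R$ has at most $2n$ columns.
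\end{proof}

\section{Bounding the regret}

For $p\in(0,\infty)^m$ let $A_p=B^{-2}I+D^\top\diag(p)^{-1}D$. The first lemma holds for every matrix $D$.

\begin{lemma}[Regret of a base learner]\label{lem:base}
Let $p_e=2a_{T+1,e}/\lambda$. For every $\theta$ with $\|\theta\|\le B\sigma$, writing $V=\|D\theta\|_1$,
\[
\Reg(\theta)\le2\sigma^2+\lambda V\Big(\frac14+\log\Big(1+\frac{\lambda Vm}{\sigma^2}\Big)\Big)+4\sigma^2\log\det(I+XA_p^{-1}X^\top)-\frac{\lambda^2}{16}\|p\|_1 .
\]
\end{lemma}

\begin{proof}
Write $\beta=D\theta$, $b_t=D\theta_t$ and $\bar a_e=a_{T+1,e}$.

\emph{Step 1: telescoping.} The gradient of $F_t$ vanishes at $\theta_{t+1}$. So $F_t(\theta)-F_t(\theta_{t+1})$ equals the Bregman divergence of $F_t$ between these points. Affine terms do not affect this divergence, hence
\begin{equation}\label{eq:identity}
F_t(\theta)-F_t(\theta_{t+1})=\Phi_{t+1}(\theta)+\lambda\sum_e\Delta_{t,e},
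\end{equation}
where $\Delta_{t,e}=\Br_{a_{t,e}}(\beta_e,b_{t+1,e})-\Br_{a_{t+1,e}}(\beta_e,b_{t+1,e})$. Summing over $t$ and dropping $\Phi_{T+1}(\theta)\ge0$ gives
\begin{equation}\label{eq:tele}
\sum_tF_t(\theta_{t+1})\le\|y-X\theta\|^2+\Phi_1(\theta)-\lambda\sum_{t,e}\Delta_{t,e}.
\end{equation}
Since $\phi_\delta(u)\le\delta/2+|u|\log(1+|u|/\delta)$ and $\lambda m\delta=\sigma^2$,
\begin{equation}\label{eq:init}
\Phi_1(\theta)\le\tfrac32\sigma^2+\lambda V\log(1+\lambda Vm/\sigma^2).
\end{equation}

\emph{Step 2: the negative term.} Fix $t$ and $e$, and abbreviate $a=a_{t,e}$, $a'=a_{t+1,e}$, $b=b_{t+1,e}$. If $a'=a$ then $\Delta_{t,e}=0$. Otherwise $|b|=a'$, and by symmetry we may take $b=a'$. We have
\[\Br_a(\beta_e,b)=\int_b^{\beta_e}(\beta_e-u)\phi_a''(u)\,du,\qquad\phi_a''(u)=\int_a^\infty\mathbf 1\{|u|\le s\}\frac{ds}{s^2}.\]
Therefore
\[\Delta_{t,e}=\int_a^{a'}\Big[\int_b^{\beta_e}(\beta_e-u)\mathbf 1\{|u|\le s\}\,du\Big]\frac{ds}{s^2}.\]
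The bracket is always nonnegative. For $2|\beta_e|\le s\le b$ it equals $(s-\beta_e)^2/2\ge s^2/8$. So $8\Delta_{t,e}$ is at least the length of $[a,a']\cap[2|\beta_e|,\infty)$. The intervals $[a_{t,e},a_{t+1,e}]$ tile $[\delta,\bar a_e]$, which gives
\begin{equation}\label{eq:neg}
\lambda\sum_{t,e}\Delta_{t,e}\ge\frac\lambda8\sum_e(\bar a_e-\delta-2|\beta_e|)=\frac{\lambda^2}{16}\|p\|_1-\frac{\sigma^2}8-\frac{\lambda V}4 .
\end{equation}

\emph{Step 3: stability.} The numbers $|b_{t,e}|$, $|b_{t+1,e}|$ and $a_{t,e}$ are all at most $\bar a_e$. So $\phi_{a_{t,e}}''\ge1/\bar a_e$ between $b_{t,e}$ and $b_{t+1,e}$, and
\[\lambda\Br_{a_{t,e}}(b_{t+1,e},b_{t,e})\ge(b_{t+1,e}-b_{t,e})^2/p_e.\]
Put $Q_t=A_p+\sum_{s<t}x_sx_s^\top$, $v_t=x_t^\top Q_t^{-1}x_t$ and $z_t=y_t-\langle x_t,\theta_t\rangle$. Then
\[F_t(\theta_{t+1})\ge\min_{u\in\R^n}\big\{(z_t-\langle x_t,u\rangle)^2+u^\top Q_tu\big\}=\frac{z_t^2}{1+v_t}.\]
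Clipping ensures $(y_t-\hat y_t)^2\le\min\{z_t^2,4\sigma^2\}$. Hence
\[(y_t-\hat y_t)^2\le\frac{z_t^2}{1+v_t}+\frac{4\sigma^2v_t}{1+v_t}\le F_t(\theta_{t+1})+4\sigma^2\log(1+v_t).\]
Finally, $\prod_t(1+v_t)=\det Q_{T+1}/\det Q_1=\det(I+XA_p^{-1}X^\top)$. Sum over $t$ and apply \eqref{eq:tele}, \eqref{eq:init} and \eqref{eq:neg}.
\end{proof}

\begin{lemma}[Log-determinant control]\label{lem:det}
Let $D$ be graphic and $\|x_t\|\le1$. For all $p\in(0,\infty)^m$ and all $N$ with $d_N<\infty$,
\[\log\det(I+XA_p^{-1}X^\top)\le N\log(1+TB^2)+\kappa^2d_N^2\|p\|_1.\]
\end{lemma}

\begin{proof}
Let $U$ attain $d_N$. Theorem~\ref{thm:factor} gives
\begin{equation}\label{eq:split}
(I-P_U)X=RD,\qquad\max_e\|r_e\|\le\kappa d_N .
\end{equation}
Write $K=XA_p^{-1}X^\top$ in blocks along $U\oplus U^\perp$. The determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks. The block on $U$ contributes at most $N\log(1+TB^2)$ to $\log\det(I+K)$, since $\|K\|\le TB^2$. The block on $U^\perp$ contributes at most the trace of the corresponding block of $K$, which is $\mathrm{tr}(RDA_p^{-1}D^\top R^\top)$.

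With $Z=\diag(p)^{-1/2}D$ we have $Z(B^{-2}I+Z^\top Z)^{-1}Z^\top\preceq I$. So $DA_p^{-1}D^\top\preceq\diag(p)$, and the trace is at most $\sum_ep_e\|r_e\|^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $d=d_{N_*}\le\sigma N_*/C$. Since $d$ is finite, the optimal subspace contains $X(\ker D)$, so this space has dimension at most $N_*$. Using it as $U$ shows that $d\le\|X\|\|D^+\|\le B\sqrt T\le2^J$.

Let $j$ be the least integer in $[-J,J]$ with $2^j\ge d$, and let $\lambda=8\kappa\sigma2^j$. Then $4\sigma^2\kappa^2d^2\le\lambda^2/16$. So the terms in $\|p\|_1$ from Lemmas~\ref{lem:base} and~\ref{lem:det} have a nonpositive sum.

If $j>-J$, then $\lambda V\le16\kappa\sigma dC\le16\kappa\sigma^2N_*$. If $j=-J$, then $V\le\sqrt mB^2\sigma$ gives $\lambda V\le8\kappa\sigma^2$. As $N_*\le T$, this base learner has regret at most
\[2\sigma^2+16\kappa\sigma^2N_*\big(\tfrac14+\log(1+16\kappa mT)\big)+4\sigma^2N_*\log(1+TB^2).\]
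The squared loss on $[-\sigma,\sigma]$ is $1/(8\sigma^2)$-exp-concave. So the weighted average loses at most $8\sigma^2\log(2J+1)$ more than any base learner \citep[Section~3.3]{cl06}. This proves the first inequality. The second follows from Proposition~\ref{prop:lower}(a).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:time}]
The Hessian of $F_t$ lies between $2B^{-2}I$ and $(2+2T+\lambda^2mB^2/\sigma^2)I$, and $\lambda/\sigma$ is polynomially bounded. Run gradient descent until the gradient has norm at most $\eta$.

Optimality of $\theta_{t+1}$ was used only in \eqref{eq:identity}. That identity now has an error of at most $\eta\|\theta-\theta_{t+1}\|\le\eta B\sqrt{\bar\Phi}$, where $\bar\Phi=\max_{t\le T+1}\Phi_t(\theta)$. Since $F_t\ge0$ and $\Delta_{t,e}\ge0$, summing \eqref{eq:identity} gives
\[\bar\Phi\le\Phi_1(\theta)+\|y-X\theta\|^2+T\eta B\sqrt{\bar\Phi}.\]
For $\eta\le\sigma$, both $\bar\Phi/\sigma^2$ and $\|\theta_t\|/\sigma$ are thus polynomially bounded, uniformly over $\|\theta\|\le B\sigma$. An inverse polynomial value of $\eta/\sigma$ makes the total error at most $\sigma^2$. Gradient descent reaches it in polynomially many steps.
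\end{proof}

\section{Offline bounds}

\begin{proof}[Proof of Proposition~\ref{prop:lower}(a)]
We may assume $N=N_*\ge2$. Then $Cd_{N-1}>\sigma(N-1)\ge\sigma N/2$. Let $\mathcal K=\{X\theta:\|D\theta\|_1\le C\}$, a symmetric convex set.

\emph{Step 1: a ball inside $\mathcal K$.} Every subspace of dimension $N-1$ is at distance more than $\sigma N/2$ from some point of $\mathcal K$. The set of these subspaces is compact, so finitely many points suffice. Among them choose $z_1,\dots,z_N$ spanning a parallelepiped of maximal volume, and let $Z=[z_1,\dots,z_N]$. The volume is positive. By maximality, each $z_i$ is at distance more than $\sigma N/2$ from the span of the others.

The diagonal entries of $(Z^\top Z)^{-1}$ are the inverse squares of these distances. So its mean eigenvalue is less than $4/(\sigma N)^2$. By Markov's inequality, $Z$ has $j\ge N/2$ singular values that are at least $\sigma N/\sqrt8$. Let $F$ be the span of the corresponding left singular vectors. Any $u\in F$ with $\|u\|^2\le\sigma^2j/8$ equals $Z\alpha$ with $\|\alpha\|_1\le\sqrt N\|\alpha\|\le\sqrt{j/N}\le1$. Hence
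\[\mathcal E=\{u\in F:\ \|u\|^2\le\sigma^2j/8,\ \|u\|_\infty\le\sigma\}\subseteq\mathcal K.\]

\emph{Step 2: a prior.} Let $\pi=\mathcal N(0,\sigma^2P_F/64)$. The inequality of \citet{sidak} states that a centered Gaussian vector satisfies $\Pr(\|u\|_\infty\le\sigma)\ge\prod_i\Pr(|u_i|\le\sigma)$. The diagonal entries of $P_F$ lie in $[0,1]$ and sum to $j$. With Chebyshev's inequality,
\[\pi(\|u\|_\infty\le\sigma)\ge\prod_i\big(1-(P_F)_{ii}/64\big)\ge(63/64)^j.\]
Also $\pi(\|u\|^2>\sigma^2j/8)=\Pr(\chi_j^2>8j)\le2^{j/2}e^{-2j}\le5^{-j}$. So $\pi(\mathcal E)\ge2^{-j}$.

\emph{Step 3: the Bayes risk.} If $u\sim\pi$ and $y=u+\epsilon$, the posterior is Gaussian on $F$ with variance $s^2=\sigma^2/65$ in every direction. The unit ball of $\R^j$ has volume at most $(2\pi e/j)^{j/2}$. Bounding the posterior density by its maximum, every estimator satisfies
\[\Pr(\|\hat u-u\|\le\varrho)\le\big(e\varrho^2/(js^2)\big)^{j/2}=4^{-j}\quad\text{for }\varrho^2=js^2/(16e).\]
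Conditionally on $u\in\mathcal E$, this probability is at most $2^{-j}\le1/2$. So the worst risk over $\mathcal E$ is at least $\varrho^2/2\ge c\sigma^2N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:offline}]
Only the last inequality remains. Take \eqref{eq:split} with $N=N_*$, so that $\|r_e\|\le\kappa\sigma N_*/C$. By the Gaussian tail bound, the event $\mathcal A=\{\|R^\top\epsilon\|_\infty\le\lambda\}$ fails with probability at most $T^{-2}$.

Let $u=X(\hat\theta-\theta)$. The optimality condition for $\hat\theta$ gives
\[\|u\|^2\le\langle\epsilon,u\rangle+\lambda C-\lambda\|D\hat\theta\|_1.\]
In particular, $\|u\|^2\le\|\epsilon\|^2+2\lambda C$ always. On $\mathcal A$, the decomposition $u=P_Uu+RD(\hat\theta-\theta)$ gives
\[\langle\epsilon,u\rangle\le\|P_U\epsilon\|\|u\|+\lambda(\|D\hat\theta\|_1+C),\]
so $\|u\|^2\le\|P_U\epsilon\|^2+4\lambda C$. By Cauchy--Schwarz, $\E[\|\epsilon\|^2\mathbf 1_{\mathcal A^c}]\le\sqrt3\sigma^2$. Hence $\E\|u\|^2\le\sigma^2N_*+4\lambda C+2\sigma^2$.
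\end{proof}

\begin{lemma}[Rounding]\label{lem:round}
For every $H\in\R^{T\times T}$ there are a subspace $U$ with $\dim U\le4\|H\|_F^2$ and a matrix $W$ with $\|W\|\le2$ such that $I-P_U=W(I-H)$.
\end{lemma}

\begin{proof}
Let $I-H=\sum_is_iu_iv_i^\top$ be a full singular value decomposition. Let $U$ be the span of the $v_i$ with $s_i<1/2$. Each of these has $\|Hv_i\|>1/2$, which bounds their number. Take $W=\sum_{s_i\ge1/2}s_i^{-1}v_iu_i^\top$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
The risk at $\theta$ is $\sigma^2\|H\|_F^2+\|(I-H)X\theta\|^2$. By Lemma~\ref{lem:round} this is at least $\frac14(\sigma^2\dim U+\|(I-P_U)X\theta\|^2)$. Take the supremum over $\theta$.
\end{proof}

\section{Proofs of the remaining results}

\subsection{Modified labels}

We use a one-dimensional form of the constraint reduction of \citet{cut20}. Suppose a forecaster outputs $z_t$. Play $\hat y_t=\clip_\sigma z_t$ and receive a number $g_t$. Put $\tilde g_t=0$ if $g_t(z_t-\hat y_t)<0$, and $\tilde g_t=g_t$ otherwise. Give the forecaster the label $\tilde y_t=\hat y_t-\tilde g_t$.

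Let $|u|\le\sigma$. Then $(z_t-\hat y_t)(\hat y_t-u)\ge0$, so $g_t(\hat y_t-u)\le\tilde g_t(\hat y_t-u)$. Also $(z_t-\tilde y_t)^2\ge\tilde g_t^2$. Expanding $(u-\tilde y_t)^2$ gives
\begin{equation}\label{eq:clip}
2g_t(\hat y_t-u)-(\hat y_t-u)^2\le(z_t-\tilde y_t)^2-(u-\tilde y_t)^2 .
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:noise}]
(a) Take $g_t=\clip_{3\sigma}(\hat y_t-y_t)$, so that $|\tilde y_t|\le4\sigma$. The function $a\mapsto\E\,\clip_{3\sigma}(a-\epsilon_t)$ vanishes at $0$ by symmetry and has slope at least $2/3$ on $[-2\sigma,2\sigma]$. For $u=\langle x_t,\theta\rangle$, the left side of \eqref{eq:clip} therefore has conditional mean at least $(\hat y_t-u)^2/3$. So the expected error is at most three times the expected regret on the modified labels. Apply Theorem~\ref{thm:main} with $4\sigma$ in place of $\sigma$, which does not increase $N_*$.

(b) Let $\alpha g_t$ be a subgradient of the loss at $\hat y_t$ of size at most $G$. Strong convexity bounds the regret of round $t$ by $\alpha/2$ times the left side of \eqref{eq:clip}. Apply Theorem~\ref{thm:main} with $\sigma+G/\alpha$ in place of $\sigma$.
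\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}(b)]
Suppose a forecaster always has regret at most $r$ for labels in $[-\sigma,\sigma]$. Apply the reduction in the proof of Corollary~\ref{cor:noise}(a) at scale $\sigma/4$. For Gaussian noise of standard deviation $\sigma/4$, it gives an estimator with risk at most $3r$ over $\{\|D\theta\|_1\le C,\ \|X\theta\|_\infty\le\sigma/4\}$. Now use part (a). Replacing $\sigma$ by $\sigma/4$ does not decrease $N_*$.
\end{proof}

\subsection{Known designs}\label{app:known}

Consider the second order cone program
\[h_N=\min\big\{\max_e\|r_e\|:\ X=HX+RD,\ \|H\|_F^2\le N\big\}.\]
By \eqref{eq:split} and Lemma~\ref{lem:round}, $d_{4N}/2\le h_N\le\kappa d_N$. So the least $N\ge1$ with $Ch_N\le\sigma N$ lies between $N_*/4$ and $\lceil\kappa\rceil N_*$.

\begin{proof}[Proof of Theorem~\ref{thm:known}]
Rescale so that $\sigma=1$. We build one forecaster for each power of two $N<2T$ with $h_N<\infty$. Exponential weights combine them at a cost of $O(\log2T)$. It suffices to analyze the one with $N_*\le N<2N_*$.

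Solve the program and apply Lemma~\ref{lem:round}. This gives $U$ and a new matrix $R$ with
\[\dim U\le8N_*,\qquad(I-P_U)X=RD,\qquad h:=\max_e\|r_e\|\le2\kappa N_*/C.\]
Solving the program within a constant factor changes only the constants.

\emph{Innovations.} Index the coordinates of $\R^T$ in order of arrival. Let $I+TP_U=\Gamma\Gamma^\top$ be the Cholesky factorization and put $\iota(z)=\Gamma^{-1}z$. The first $t$ rows of $\Gamma$ are known once $x_t$ has arrived. We have $\iota_t(z)=(z_t-\bar z_t)/\Gamma_{tt}$, where $\bar z_t$ is a known linear function of $z_1,\dots,z_{t-1}$. Moreover $\Gamma_{tt}\ge1$, $\prod_t\Gamma_{tt}^2=(1+T)^{\dim U}$, and
\begin{equation}\label{eq:ridge}
\|\iota(z)\|^2=z^\top(I+TP_U)^{-1}z=\min_{u\in U}\big\{\|z-u\|^2+\|u\|^2/T\big\}.
\end{equation}
In particular, the numbers $c_{t,e}=\iota_t(r_e)$ satisfy $\sum_tc_{t,e}^2\le h^2$.

\emph{The forecaster.} We bet on each column with a $\cosh$ potential, as in \citet{ma13}. Let $\tau=h\sqrt{2\log(2mT)}$ and $\eta=\tau/h^2$. Start from $s_{0,e}=0$ and put
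\[
b_{t,e}=\frac{\sinh(\eta s_{t-1,e})\sinh(\eta c_{t,e})}{m\prod_{i\le t}\cosh(\eta c_{i,e})},\qquad
z_t=\bar y_t+\Gamma_{tt}\sum_eb_{t,e},\qquad\hat y_t=\clip_1z_t .
\]
After seeing $y_t$, set $\omega_t=(y_t-\hat y_t)/(2\Gamma_{tt})\in[-1,1]$ and $s_{t,e}=s_{t-1,e}+\omega_tc_{t,e}$. If $h=0$, set all $b_{t,e}=0$; then \eqref{eq:bet} below is trivial.

\emph{Analysis.} Let $\beta=D\theta$. We show that
\begin{equation}\label{eq:known}
\Reg(\theta)\le4\dim U\log(1+T)+13+4\tau\|\beta\|_1,
\end{equation}
which implies the theorem. The forecaster loses at most $4T$ in total. So we may assume $\|X\theta\|\le3\sqrt T$ and $h\|\beta\|_1\le T$.

Let $W_{t,e}=\cosh(\eta s_{t,e})/(m\prod_{i\le t}\cosh(\eta c_{i,e}))$. Convexity in $\omega\in[-1,1]$ gives
\[\cosh(u+\omega v)\le\cosh u\cosh v+\omega\sinh u\sinh v.\]
Hence $W_{t,e}\le W_{t-1,e}+\omega_tb_{t,e}$, with $W_{0,e}=1/m$. Since $\cosh v\le e^{v^2/2}$ and $T\eta\ge T/h\ge|\beta_e|$,
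\[W_{T,e}\ge\frac{e^{\eta|s_{T,e}|-\eta^2h^2/2}}{2m}=Te^{\eta(|s_{T,e}|-\tau)}\ge|\beta_e|(|s_{T,e}|-\tau).\]
It follows that
\begin{equation}\label{eq:bet}
\sum_{t,e}\omega_t(\beta_ec_{t,e}-b_{t,e})\le1+\tau\|\beta\|_1 .
\end{equation}
Convexity of the square and $(y_t-\hat y_t)(z_t-\hat y_t)\le0$ give
\[\frac{(y_t-\hat y_t)^2}{\Gamma_{tt}^2}\le\iota_t(y-R\beta)^2+4\omega_t\sum_e(\beta_ec_{t,e}-b_{t,e}).\]
Also $(y_t-\hat y_t)^2(1-\Gamma_{tt}^{-2})\le4\log\Gamma_{tt}^2$. Taking $u=P_UX\theta$ in \eqref{eq:ridge} gives $\|\iota(y-R\beta)\|^2\le\|y-X\theta\|^2+9$. Summing over $t$ and using \eqref{eq:bet} proves \eqref{eq:known}.
\end{proof}

\subsection{Explicit rates}

\begin{proof}[Proof of Corollary~\ref{cor:chain}]
The design is a permutation matrix, so its widths are those of $X=I$. A comparator with $\|\theta\|>3\sigma\sqrt n$ loses more than $4n\sigma^2$, and the regret against it is negative. For the others, (A3) holds with $B=n^{O(k+1)}$.

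Let $1\le N<n$ and $b=\lceil2n/N\rceil$. A walk around a spanning tree has $2n-1$ positions, visits every vertex, and uses each edge at most twice. Cut it into $N$ consecutive pieces of at most $b$ positions. Assign each vertex $v$ to one piece containing it, and let $o(v)$ be the first vertex of that piece. The map $f\mapsto\bar f=f\circ o$ has rank at most $N$. If $V_i$ is the variation of $f$ along piece $i$, then
\begin{equation}\label{eq:tour}
\|f-\bar f\|^2\le b\sum_iV_i^2\le\min\{4b\|\nabla f\|_1^2,\ 2b^2\|\nabla f\|^2\}.
\end{equation}
By the second bound and the Courant--Fischer theorem, $L$ has at most $N$ eigenvalues below $1/(2b^2)$. Let $\Pi$ project onto the remaining eigenvectors.

Let $\|D\theta\|_1\le1$ and $f=L^{k/2}\theta$. We claim that $f$ is within $2\sqrt b$ of a fixed subspace of dimension at most $N$. For even $k$ this is the first bound in \eqref{eq:tour}. For odd $k$ we have $f=\sum_v(D\theta)_v(L^+)^{1/2}\mathbf 1_v$. The quantity $\|(L^+)^{1/2}(\mathbf 1_v-\mathbf 1_{o(v)})\|^2$ is the effective resistance between $v$ and $o(v)$. It is at most their graph distance, hence at most $b$, and the claim follows.

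Now $\theta=(I-\Pi)\theta+\Pi(L^+)^{k/2}f$ and $\|\Pi(L^+)^{k/2}\|\le(2b^2)^{k/2}$. Thus $d_{2N}=O_k((n/N)^{k+1/2})$, which is also trivially true for $N\ge n$. With $C=C_n/n^k$ we obtain
\[N_*=O_k\big(1+n^{1/(2k+3)}(C_n/\sigma)^{2/(2k+3)}\big).\]
Theorem~\ref{thm:main} gives the result, letting $C\downarrow0$ if $C_n=0$.

For univariate differences, cut $\{1,\dots,n\}$ into $N$ intervals of length at most $b$. On each, subtract the polynomial of degree at most $k$ that matches the first $k+1$ values. Summing $k+1$ times bounds every entry of the remainder by $b^k$ times the $\ell_1$ norm of the differences inside the interval. So $d_{(k+1)N}\le b^{k+1/2}$, and here $\kappa=1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:spectral}]
We may assume $d_N<\infty$. By \eqref{eq:split}, $\|(I-P_U)D^+\|_F^2=\|RDD^+\|_F^2\le m\kappa^2d_N^2$. By the Eckart--Young theorem, the left side is at least $ms_N^2$.

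For the upper bound, let $U$ be spanned by the constants and the right singular vectors of $\xi_1,\dots,\xi_N$. Then $(I-P_U)\theta=(I-P_U)D^+D\theta$. If $u_j$ are the left singular vectors, column $e$ of $(I-P_U)D^+$ has squared norm $\sum_{j>N}u_j(e)^2\xi_j^{-2}\le\zeta^2s_N^2$.
\end{proof}

\end{document}
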